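# The Exact Worst-Case Cost of Deal-by-Deal Pay, and a Constant-Factor Hybrid, for Monotone Contracts on Independent Projects

Claude

*Autonomous unpublished manuscript*

## Abstract

A private equity manager can be paid on each deal or on the portfolio as a whole. How much do investors give up by using either method in place of the best possible contract? I study $n$ independent projects with arbitrary effort and risk choices, additive costs and risk-neutral parties. Both parties have limited liability and hold monotone claims. The optimal contract raises the investors' expected gross receipts, relative to the best deal-by-deal contract, by a factor of at most

$$\gamma_n=\min_{0<u<1}\frac{\ln(1/u)}{(1-u)^n}=\ln n+\ln\ln n+1+o(1).$$

This factor is attained for every $n\ge2$. Choosing the better of the two methods does not improve the worst case, but combining them does. The best contract that pays deal by deal, net of one fund-level hurdle, delivers at least $2/7$ of the optimum. It also falls short of the optimum by at most four times the deal-by-deal value.

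## 1 Introduction

A limited partnership agreement divides the proceeds of a fund between its manager, the general partner (GP), and its investors, the limited partners (LPs). Under the deal-by-deal method, the GP's pay is computed separately on each investment. Under the whole-portfolio method, it is computed on total proceeds. Litvak (2009) and Hüther et al. (2020) document the importance of this choice. Rezaei (2021) gives a theory of it for two projects of binary quality.

An example shows what is at stake. Each of two independent projects pays 60 or nothing. The GP can let a project fail, spend 3 to succeed with probability $1/4$, or spend 39 to succeed for sure. From one project the LP can collect at most 12 in expectation, through a claim of 12 on a sure success or a claim of 48 on an unlikely one. Deal-by-deal contracting therefore yields 24. If he instead takes the first 32 of total proceeds, the GP is still willing to work hard on both projects. Pooling raises his receipts by a third.

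Actual funds hold many projects of different sizes, and the GP chooses risk as well as effort. Both methods of payment are then small subsets of the feasible contracts. Ranking one against the other leaves open whether either is close to optimal.

This paper compares them with the optimum. Projects are independent and costs are additive, but the actions available on each project are essentially unrestricted. Both parties' claims must be nonnegative and nondecreasing in every return. Contracts are ranked by *pledgeable income*, the LP's expected gross receipts, which is the amount of capital the fund can raise. There are three main results.

First, the worst-case ratio of optimal to deal-by-deal pledgeable income is exactly $\gamma_n$. It is about 2.46 for two projects and 4.75 for ten.

Second, having the whole-portfolio method as an alternative does not improve this ratio. When the GP can shift risk, there are portfolios on which deal-by-deal contracts lose nearly a factor $\gamma_n$ and whole-portfolio contracts lose nearly a factor $n\gamma_n$.

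Third, a hybrid removes the dependence on $n$. It computes the GP's pay deal by deal, adds the amounts, and pays only the excess over one hurdle. The best hybrid is within a factor 3.5 of the optimum. Its share of the optimum tends to one as the gain from pooling grows. A suitable hurdle and suitable deal-level terms can be found from single-project problems.

One observation underlies the upper bounds. Under any contract, the LP's *marginal* claim on a project cannot exceed what he could collect from that project alone. Large gains from pooling must therefore come from a claim that depends little on any one project, such as a senior claim on the fund. The GP can evade such a claim by gambling on rare, very large exits. Deal-level terms are needed to stop her.

The benefits of pooling under limited liability go back to Diamond (1984) and Laux (2001). Bond and Gomes (2009) study identical tasks with bounded pay, and Axelson et al. (2009) apply pooling to buyout funds. The closest quantitative work is Saig et al. (2026). With binary effort and outcomes, they show that separate contracts can multiply the cost of inducing full effort by exactly $n$ for independent tasks, and by an unbounded factor for dependent ones. Their principal does not receive the output, so their bounds and mine do not imply each other. Dütting et al. (2021) study separable contracts when a single action drives all outcomes. I know of no earlier bound on the gain in pledgeable income that covers arbitrary independent technologies.

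The questions parallel those on selling independent goods to one buyer. There, separate sales lose a factor of order $\log n$ (Hart and Nisan 2017, Li and Yao 2013). The better of separate sales and bundling loses only a constant factor (Babaioff et al. 2020, Huang 2026). My second result shows that the latter conclusion fails under moral hazard with risk shifting. The hybrid resembles the two-part tariff of Armstrong (1999), except that the GP can default on the fixed part.

Several tools are borrowed. The examples adapt the equal-revenue idea used by Hart and Nisan (2017) and, for contracts, by Dütting et al. (2019). The first bound combines the multilinear extension of Owen (1972) with an envelope argument as in Milgrom and Segal (2002). One step for the hybrid is a standard resampling inequality, which Huang (2026) uses in a similar role.

Section 2 sets up the model. Section 3 evaluates the two standard methods, and Section 4 the hybrid. Section 5 treats net profit, sequential deals and correlation, and Section 6 concludes. Appendix A contains the remaining proofs. Appendix B shows that neither independence nor monotonicity can be dropped from the first result.

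## 2 Model

An LP (he) finances $n\ge2$ projects run by a GP (she). Both are risk-neutral. For each project $i$, the GP privately chooses an action $a_i\in A_i$ at cost $c_i(a_i)\ge0$. Costs add across projects, and each $A_i$ contains an action of zero cost.

Project $i$ returns $X_i\ge0$, whose distribution depends on $a_i$ and has finite mean. The set $A_i$ is finite or, more generally, a compact metric space on which the cost and the distribution are continuous, the latter in the Wasserstein-1 metric. Write

$$w_i(a_i)=E_{a_i}X_i-c_i(a_i),\qquad w(a)=\sum_i w_i(a_i)$$

for the surplus.

**Assumption 1.** Given the actions, $X_1,\dots,X_n$ are independent.

An action can be a complete plan for a project: how hard to search, which privately observed qualities to invest in, and how much risk to take. The four single-project strategies in Rezaei (2021, Section 2.1) form one such action set. The plan for one project cannot depend on what the GP learns about another. Section 5 partly relaxes this restriction.

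For $x\in\mathbb R^n_+$, let $|x|=\sum_i x_i$. A *contract* pays $\ell(x)$ to the LP and $s(x)=|x|-\ell(x)$ to the GP. All contracts satisfy the following.

**Assumption 2.**

- **Limited liability:** $\ell\ge0$ and $s\ge0$.
- **Monotonicity:** $\ell$ and $s$ are nondecreasing in each return.

Equivalently,

$$\ell(0)=0,\qquad 0\le \ell(y)-\ell(x)\le |y|-|x|\quad\text{whenever }x\le y. \tag{1}$$

Monotonicity is a standard restriction in security design, going back to Innes (1990). I impose it at all outcomes, whereas the main model of Rezaei (2021) imposes it only on the equilibrium path.

The GP's payoff from a contract is

$$U(\ell)=\max_a\,[\,w(a)-E_a\ell\,].$$

A maximizer is a *best response*. Zero-cost actions ensure that $U(\ell)\ge0$. The *income* of $\ell$ is $E_a\ell$ at a best response, with ties broken in favor of the LP. For a contract $g$ on project $i$ alone, define $U_i(g)$ in the same way.

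### 2.1 Methods of payment

Let $\mathrm{OPT}$ be the supremum of income over all contracts. Let $\mathrm{DBD}$, $\mathrm{WP}$ and $\mathrm{HYB}$ be the suprema over the following classes, in which $f$ and the $g_i$ are one-variable contracts.

- **Deal-by-deal:** $\ell(x)=\sum_i g_i(x_i)$.
- **Whole-portfolio:** $\ell(x)=f(\sum_{i\in J}x_i)$. The LP may choose the set $J$ of projects covered, which can only favor this method.
- **Hybrid:** $s(x)=\big(\sum_i[x_i-g_i(x_i)]-D\big)^+$ for a hurdle $D\ge0$.

Taking $D=0$ shows that $\mathrm{HYB}\ge\mathrm{DBD}$.

Let $\delta_D(y)=\min(y,D)$, and let $\mathcal G_D$ be the set of one-variable contracts that vanish on $[0,D]$. If every $g_i$ is in $\mathcal G_D$, the hybrid pays the LP

$$\ell(x)=\delta_D(|x|)+\sum_i g_i(x_i). \tag{2}$$

This holds because $x_i-g_i(x_i)$ equals $x_i$ when $x_i\le D$ and is at least $D$ otherwise.

### 2.2 Deal-by-deal contract

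Let $d_i$ be the supremum of income from project $i$ alone. Under a deal-by-deal contract the GP's problem separates, so

$$\mathrm{DBD}=d:=\sum_i d_i .$$

The numbers $d_i$ also constrain every other contract. Let $x^{-i}$ be $x$ with coordinate $i$ set to zero.

**Lemma 1 (Marginal claims).** *If $a$ is a best response to a contract $\ell$, then $E_a[\ell(X)-\ell(X^{-i})]\le d_i$ for every $i$.*

**Proof.** Write $X_{-i}$ for the other returns and put $g(y)=E_a[\ell(y,X_{-i})-\ell(0,X_{-i})]$. By (1), $g$ is a one-variable contract. By independence, replacing $a_i$ with $b_i$ gives the GP $w_i(b_i)-E_{b_i}g$ plus a term that does not depend on $b_i$. So $a_i$ is a best response to $g$, and $E_{a_i}g\le d_i$. ∎

## 3 Optimal Portfolio Contracting

### 3.1 The gain from pooling

Define

$$\gamma_n=\min_{0<u<1}\frac{\ln(1/u)}{(1-u)^n}.$$

For $n\ge2$ the minimum is attained and exceeds one. At the minimizer, $L=\ln(1/u)$ satisfies $e^L=1+nL$, and $\gamma_n=L(1+1/(nL))^n$. Hence $\gamma_n=\ln n+\ln\ln n+1+o(1)$.

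**Proposition 1 (Exact worst case of deal-by-deal contracting).** *Under Assumptions 1 and 2,*

$$\mathrm{OPT}\le\gamma_n\,\mathrm{DBD}.$$

*For every $n\ge2$ there are $n$ identical success-or-failure projects with $\mathrm{OPT}=\gamma_n\,\mathrm{DBD}>0$. For these projects, a whole-portfolio contract $\min(|x|,D)$ is optimal.*

Lemma 1 cannot give this bound directly. A senior claim that is repaid even when any one project fails has marginal claims of zero, however large it is.

The proof applies the lemma to a family of other contracts. Suppose each project is counted toward the LP's claim only with probability $t$, and otherwise goes entirely to the GP. The derivative of his claim with respect to $\ln t$ is exactly the sum of his marginal claims. Lowering $t$ from 1 to $u$ therefore benefits the GP by at most $d\ln(1/u)$. On the other hand, with probability $(1-u)^n$ no project is counted, so she saves at least that fraction of the original claim.

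### 3.2 Whole-portfolio contract

The extremal example in Proposition 1 suggests using the whole-portfolio method whenever deal-by-deal contracting does badly. This advice can fail completely.

**Proposition 2 (Both methods can fail together).** *Under Assumptions 1 and 2, $\mathrm{OPT}\le n\gamma_n\,\mathrm{WP}$. For every $n\ge2$ and $\varepsilon>0$ there is a portfolio of independent projects with*

$$\mathrm{DBD}=n,\qquad \mathrm{WP}\le1+\varepsilon,\qquad \mathrm{HYB}\ge n\gamma_n-\varepsilon .$$

*Hence the supremum of $\mathrm{OPT}/\max(\mathrm{DBD},\mathrm{WP})$ is $\gamma_n$, and the supremum of $\mathrm{OPT}/\mathrm{WP}$ is $n\gamma_n$.*

In the example, projects have very different sizes. At no loss of surplus, a small project can be turned into a long shot whose payoff looks like an ordinary exit of a large project. A schedule on total proceeds cannot penalize these gambles without making the large project unprofitable for the GP. A cap on her pay from each deal does deter them, and a hurdle then collects almost the entire surplus.

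## 4 Hybrid Contract

The success of the hybrid in this example is general. For $D>0$, define

$$\phi_i(D)=\sup_{g\in\mathcal G_D}\big[U_i(g)-U_i(g+\delta_D)\big],\qquad \Phi(D)=\sum_i\phi_i(D).$$

Thus $\phi_i(D)$ is the largest loss that a senior claim of size $D$ on project $i$ alone can impose on the GP, when the LP also sets the sharing rule above $D$. With finitely many actions and returns, it is found by solving one linear program per action. Let

$$D^*=\sup\Big(\{2d\}\cup\{D>0:\Phi(D)>D+d\}\Big).$$

This number is finite because $\Phi\le\max_a w(a)$. If $d=0$, then $\mathrm{OPT}=0$ by Proposition 1, so only the case $d>0$ matters.

**Proposition 3 (Approximate optimality of the hybrid).** *Suppose Assumptions 1 and 2 hold and $\mathrm{DBD}>0$. Then*

$$D^*-\mathrm{DBD}\ \le\ \mathrm{HYB}\ \le\ \mathrm{OPT}\ \le\ D^*+3\,\mathrm{DBD}.$$

*In particular, $\mathrm{OPT}\le\mathrm{HYB}+4\,\mathrm{DBD}$. Moreover, $\mathrm{OPT}\le3.5\,\mathrm{HYB}$.*

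Although $\mathrm{OPT}$ is a supremum over functions of $n$ variables, single-project calculations locate it within an interval of length $4d$. The proof also constructs the contract. Whenever $\Phi(D)>D+d$, take schedules $g_i$ that nearly attain $\phi_i(D)$ and use (2). The LP then receives more than $D-d$ at every best response.

The two parts of (2) have different jobs. The hurdle collects the income. The deal-level terms apply only when a single project returns more than the hurdle of the entire fund, and they keep the GP from staking the fund on such outcomes.

If $D^*>2d$ and all single-project returns are bounded by a number below $D^*$, these terms are never triggered for $D$ near $D^*$. Plain whole-portfolio hurdles then secure the lower bound $D^*-d$.

I do not claim that the constants 4 and 3.5 are the best possible.

## 5 Extension

### 5.1 Net profit

Pledgeable income is gross of the outlay. No ratio bound can hold for net profit in general, since the outlay may equal $\mathrm{DBD}$.

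Suppose, however, that project $i$ always returns at least its outlay $I_i$. Then Propositions 1 and 3 apply to net profit, using the gains $X_i-I_i$ as returns. To see this, let $I=(I_1,\dots,I_n)$. A contract $\ell$ induces the contract $\ell(I+y)-\ell(I)$ on gains, with the same incentives, and $\ell(I)\le|I|$. Conversely, any contract on gains can be implemented by first returning each outlay to the LP. This preserves the deal-by-deal and hybrid forms.

This case includes Section 5.1 of Rezaei (2021), where a bad project is worthless and its capital stays in the safe asset. His Proposition 8 shows that pooling helps for certain power cost functions. Under Assumption 2, it cannot multiply net profit by more than $\gamma_2\approx2.46$, whatever the cost functions.

Now allow bad projects to succeed with positive probability, keep qualities independent, and let the GP see all qualities before investing. Suppose a contract leads her to invest in exactly the good projects. Her effort is then also a best response in the problem where that investment rule is imposed. So the LP's net profit is at most $\gamma_n$ times the deal-by-deal net profit *of that problem*.

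### 5.2 Sequential deals and common shocks

**Proposition 4 (Sequential deals and benchmarks).** *Let the action sets be finite and let Assumption 2 hold. Then $\mathrm{OPT}\le\gamma_n\,\mathrm{DBD}$ in each of the following variants.*

*(a) Projects are undertaken in a fixed sequence of rounds, and the GP observes all earlier returns before acting in a round. Given the past and her current actions, the returns of the round are independent, with the distributions specified by those actions.*

*(b) Returns are independent conditional on the actions and on an exogenous state with finitely many values, realized after the GP acts. All contracts, including deal-by-deal contracts, may depend on the state.*

Part (a) allows the GP to gamble or give up after early losses. Part (b) covers market or industry shocks against which pay can be benchmarked.

### 5.3 A GP who chooses the correlation

Rezaei (2021, Section 5.2) lets the GP choose a correlation parameter privately. Giving her complete control over dependence leads to a case in which deal-by-deal pay is exactly optimal.

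**Proposition 5 (Optimality of deal-by-deal contracting).** *Drop Assumption 1 and keep Assumption 2. Suppose the returns of each project lie in a fixed finite set. The GP chooses each marginal distribution from a compact convex set at a continuous convex cost. She also chooses any joint distribution with those marginals at no further cost. Then $\mathrm{OPT}=\mathrm{DBD}$.*

The GP selects the dependence that minimizes the LP's claim. The shadow prices of that problem form a deal-by-deal contract that supports the same marginals and yields at least as much. The conclusion is related to the separation theorem of Carroll (2017) for screening, and to the linearity result of Barron et al. (2020) for an agent who can add risk.

## 6 Conclusion

For independent projects and monotone claims, the largest possible gain in pledgeable income over deal-by-deal contracting is the factor $\gamma_n$. Whole-portfolio contracting sometimes captures all of this gain and sometimes none of it. One fund-level hurdle, together with deal-level sharing rules, always captures a constant fraction of the optimum. The two methods are therefore complements: the hurdle pools incentives, and the deal-level terms protect it against risk shifting.

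Two questions remain open here. One is the exact worst case of the hybrid. The other is the general problem in which private signals about one project guide decisions on another.

## 7 Appendix A: Proofs

I use the following minimax theorem (Fan 1953). Let $C$ be a convex set and $K$ a compact convex subset of a Hausdorff topological vector space. Suppose $\Psi:C\times K\to\mathbb R$ is convex in its first argument, and concave and continuous in its second. Then

$$\inf_C\max_K\Psi=\max_K\inf_C\Psi .$$

I also use an envelope inequality.

**Lemma 2.** *Let $0<u<v$, and let $(\ell_t)_{u\le t\le v}$ be contracts such that $t\mapsto E_a\ell_t$ is right-differentiable and Lipschitz, with a Lipschitz constant independent of $a$. Suppose that $t\,\partial_t^+E_b\ell_t\le k$ whenever $t<v$ and $b$ is a best response to $\ell_t$, where the derivative holds $b$ fixed. Then*

$$U(\ell_u)-U(\ell_v)\le k\ln(v/u).$$

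**Proof.** The function $t\mapsto U(\ell_t)$ is Lipschitz. If $b$ is a best response at $t$ and $t'>t$, then $U(\ell_{t'})-U(\ell_t)\ge-E_b[\ell_{t'}-\ell_t]$. So its derivative is at least $-k/t$ almost everywhere. Integrating gives the claim. ∎

### 7.1 Proof of Proposition 1

**Upper bound.** Fix a contract $\ell$. For $J\subseteq\{1,\dots,n\}$, let $x_J$ be $x$ with the coordinates outside $J$ set to zero. For $0<t\le1$, define

$$\ell_t(x)=\sum_J t^{\#J}(1-t)^{n-\#J}\,\ell(x_J).$$

This is an average of contracts, hence a contract, and $\ell_1=\ell$.

Temporarily give each coordinate its own inclusion probability $t_i$. The resulting expression is affine in $t_i$, and setting $t_i=0$ has the same effect as setting $x_i=0$. The chain rule therefore gives

$$t\,\partial_t\ell_t(x)=\sum_i\big[\ell_t(x)-\ell_t(x^{-i})\big].$$

By Lemma 1, the right side has expectation at most $d$ at any best response to $\ell_t$. Also, $E_a\ell_t$ is a polynomial in $t$ whose coefficients are bounded uniformly in $a$. Lemma 2 gives

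$$U(\ell_u)-U(\ell)\le d\ln(1/u)\qquad(0<u<1).$$

Let $a$ be a best response to $\ell$. The GP can also play $a$ under $\ell_u$. Since $\ell(x_J)\le\ell(x)$ for all $J$ and $\ell(x_\varnothing)=0$,

$$U(\ell_u)-U(\ell)\ge E_a[\ell-\ell_u]\ge(1-u)^nE_a\ell .$$

Combining the two inequalities and minimizing over $u$ gives $E_a\ell\le\gamma_nd$.

**Equality.** Put $\theta=e^{1-\gamma_n}<1$ and $Q=\{0\}\cup[\theta,1]$. Define

$$W(0)=0,\qquad W(q)=\gamma_n+\ln q=1+\ln(q/\theta)\quad(\theta\le q\le1).$$

Note that $W(q)\le q/\theta$. Two further facts are needed.

First, if $q$ maximizes $W(q)-q\tau$ over $Q$, then $q\tau\le1$. For $q>\theta$ this follows from the left derivative. For $q=\theta$ it follows by comparison with $q=0$. When $\tau=1$, the choice $q=1$ is a maximizer.

Second, $\gamma_n-W(q)\ge\gamma_n(1-q)^n$ on $Q$, by the definition of $\gamma_n$. The inequality of arithmetic and geometric means then gives

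$$\sum_i[\gamma_n-W(q_i)]\ \ge\ \gamma_n\sum_i(1-q_i)^n\ \ge\ n\gamma_n\prod_i(1-q_i). \tag{3}$$

Fix $R\ge\max(1/\theta,n\gamma_n)$. In each project, let action $q\in Q$ return $R$ with probability $q$ and zero otherwise, at cost $qR-W(q)\ge0$. The first fact, with $\tau=g(R)$, gives $d_i=1$.

Under $\ell(x)=\min(|x|,n\gamma_n)$, the GP's payoff is

$$\sum_iW(q_i)-n\gamma_n\Big(1-\prod_i(1-q_i)\Big).$$

By (3) this is at most zero, and it equals zero at $q=(1,\dots,1)$. That profile is thus a best response, and the income is $n\gamma_n=\gamma_n\mathrm{DBD}$. ∎

### 7.2 Proof of Proposition 2

Choosing $J$ to be a single project gives $\mathrm{WP}\ge d/n$. The first claim now follows from Proposition 1.

**The portfolio.** Keep $\theta$, $Q$ and $W$ from Section 7.1. Take $0<\eta<\min(\theta,1/2)$ and put $\sigma_j=\eta^{-j}$. An action for project $j$ is a pair $(q,h)$ with $q\in Q$. The scale $h$ is either $\sigma_j$ or, if $j<n$, any number in $[\sigma_{j+1}/2,\sigma_n]$. An action with $q>0$ and a scale of the second kind is a *gamble*.

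With probability $q\sigma_j/h$, the return is exponentially distributed with mean $h$. Otherwise it is zero. The cost is $q\sigma_j-W(q)\ge0$, so the surplus is $W(q)$ at every scale. Since $U\ge0$, the LP's expected receipts at any best response to any contract are at most $n\gamma_n$. All limits below are as $\eta\to0$ with $n$ fixed.

**Deal-by-deal.** At a fixed scale, the LP's expected claim is proportional to $q$. The first fact of Section 7.1 gives $d_j\le1$. The contract $g(y)=y/\sigma_j$ attains 1. Hence $\mathrm{DBD}=n$.

**Hybrid.** Fix $0<D<n\gamma_n$ and let $g_j(y)=(y-\sigma_j/\sqrt\eta)^+$. For small $\eta$ we have $g_j\in\mathcal G_D$, so (2) is a hybrid. Under action $(q,h)$,

$$Eg_j=q\sigma_j\exp\!\big(-\sigma_j/(h\sqrt\eta)\big).$$

For a gamble this is at least $\theta\eta^{-1}e^{-2\sqrt\eta}$, which eventually exceeds $n\gamma_n$. So no best response contains a gamble.

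Without gambles, $Eg_j\le\eta^{-n}e^{-1/\sqrt\eta}\to0$. Also, a success falls below $D$ with conditional probability at most $D\eta$. Thus, uniformly in $q$,

$$E\ell=D\Big(1-\prod_j(1-q_j)\Big)+o(1).$$

Comparing a best response with $(1,\dots,1)$ gives

$$\sum_j[\gamma_n-W(q_j)]\le D\prod_j(1-q_j)+o(1).$$

By (3), $(n\gamma_n-D)\prod_j(1-q_j)\le o(1)$. The product therefore tends to zero, and the income tends to $D$. Since $D<n\gamma_n$ was arbitrary, $\mathrm{HYB}\to n\gamma_n$.

**Whole-portfolio.** Suppose $f(\sum_{i\in J}x_i)$ yields $M>1$ at a best response. Let $j$ be the largest index in $J$ with $q_j>0$, and let $(q,h)$ be its action. Let $Z$ be exponential with mean $h$, and put $\tau=(\sigma_j/h)Ef(Z)$. Then $q\tau=Ef(X_j)\le M$, so $\tau\le n\gamma_n/\theta$.

Consider the following deviation. Project $j$ uses $(q',h)$ for some $q'\in Q$. Every $i<j$ in $J$ uses $(1,h/2)$, which is available and has maximal surplus. All other actions are unchanged.

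Let $Y$ be the total return of these smaller projects, taken independent of $Z$. Each succeeds with probability $2\sigma_i/h\le2\eta\sigma_j/h$, and $E[e^{X_i/h}\mid X_i>0]=2$. A union bound and independence give

$$B:=E\big[e^{Y/h}\mathbf 1_{Y>0}\big]\le n2^n\eta\,\sigma_j/h .$$

Conditioning on $Y$ shows that $P(Z+Y>y,\ Y>0)\le Be^{-y/h}$ for all $y\ge0$. Integrating against $f'(y)\ge0$ gives

$$E[f(Z+Y)\mathbf 1_{Y>0}]\le B\,Ef(Z).$$

The return of project $j$ is independent of $Y$ and stochastically smaller than $Z$. So the LP's expected claim after the deviation is at most

$$q'\tau+B\,Ef(Z)\le q'\tau+\xi,\qquad \xi:=n^22^n\gamma_n\eta/\theta .$$

The deviation is not profitable, and therefore

$$M\le W(q)-W(q')+q'\tau+\xi\qquad\text{for all }q'\in Q.$$

If $q/M\ge\theta$, take $q'=q/M$. Otherwise take $q'=0$ and use $W(q)=1+\ln(q/\theta)<1+\ln M$. In both cases $M-1-\ln M\le\xi$. Since $\xi\to0$ independently of $f$ and $J$, we obtain $\mathrm{WP}\le1+o(1)$. ∎

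### 7.3 Proof of Proposition 3

**Step 1. If a contract has income $m>0$, then**

$$m\le\Phi(m)+d. \tag{4}$$

Let $\ell$ be the contract and $a$ a best response with $E_a\ell=m$. Let $X$ and $X'$ be independent return vectors under $a$. Pass from $X$ to $X'$ by replacing one coordinate at a time. Every intermediate vector $V$ has the law of $X$, and replacing its $i$th coordinate lowers $\ell$ by at most $\ell(V)-\ell(V^{-i})$. Jensen's inequality and Lemma 1 give

$$E(\ell(X)-m)^+\le E(\ell(X)-\ell(X'))^+\le d. \tag{5}$$

Next take any $x,y\in\mathbb R_+^n$, and let $z$ be their coordinatewise minimum. By (1),

$$\ell(y)\le\ell(z)+\sum_i(y_i-x_i)^+ .$$

Since $\ell(z)\le|z|$ and $\ell(z)\le\ell(x)$, we also have

$$\ell(z)\le\delta_m(|z|)+(\ell(x)-m)^+\le\sum_i\delta_m(z_i)+(\ell(x)-m)^+ .$$

Checking the cases $y_i\le x_i$ and $y_i>x_i$ shows that

$$\delta_m(z_i)+(y_i-x_i)^+=\delta_m(y_i)+(y_i-\max(x_i,m))^+ .$$

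Together these give

$$\ell(y)\le(\ell(x)-m)^++\sum_i\Big[\delta_m(y_i)+(y_i-\max(x_i,m))^+\Big]. \tag{6}$$

Let $\beta_i$ be any finitely supported lottery over $A_i$, with expected surplus $w_i(\beta_i)$ and return $Y_i$. Generate $X_i$ and $Y_i$ by applying their quantile functions to the same uniform variable, independently across $i$. Then

$$E(Y_i-\max(X_i,m))^+=\int_m^\infty\big(P(Y_i>r)-P(X_i>r)\big)^+dr=\max_{g\in\mathcal G_m}\big[E_{\beta_i}g-E_{a_i}g\big]. \tag{7}$$

The last equality holds because $g'$ ranges over all measurable functions with values in $[0,1]$ that vanish below $m$.

Playing the lotteries independently is not a profitable deviation, so

$$m\le w(a)-\sum_iw_i(\beta_i)+E\ell(Y).$$

Define

$$\Psi_i(\beta_i,g)=\big[w_i(a_i)-E_{a_i}g\big]-\big[w_i(\beta_i)-E_{\beta_i}(g+\delta_m)\big].$$

By (5), (6) and (7), $m-d\le\sum_i\max_{g\in\mathcal G_m}\Psi_i(\beta_i,g)$ for all $\beta_1,\dots,\beta_n$.

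The set $\mathcal G_m$ is convex, and it is compact under locally uniform convergence by the Arzelà–Ascoli theorem. The function $\Psi_i$ is affine in each argument. It is continuous in $g$ by dominated convergence, since $0\le g(y)\le y$. The minimax theorem gives

$$\inf_{\beta_i}\max_{g\in\mathcal G_m}\Psi_i=\max_{g\in\mathcal G_m}\big[w_i(a_i)-E_{a_i}g-U_i(g+\delta_m)\big]\le\phi_i(m).$$

Summing over $i$ proves (4).

**Step 2. If $0<D<m$, then**

$$\Phi(m)\le\Phi(D)+d\ln(m/D). \tag{8}$$

Fix $g\in\mathcal G_m\subseteq\mathcal G_D$. For $D\le t\le m$, the function $g+\delta_t$ is a contract on project $i$, and

$$t\,\partial_t^+\delta_t(y)=t\mathbf 1_{y>t}\le\delta_t(y).$$

At a best response, the right side has expectation at most $d_i$. Lemma 2, applied to project $i$ alone, gives $U_i(g+\delta_D)-U_i(g+\delta_m)\le d_i\ln(m/D)$. Hence

$$U_i(g)-U_i(g+\delta_m)\le\phi_i(D)+d_i\ln(m/D).$$

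Take the supremum over $g$ and sum over $i$.

**Step 3. Two inequalities for hybrids.** Fix $D>0$ and $g_i\in\mathcal G_D$. Let $G(x)=\sum_ig_i(x_i)$, let $\ell$ be the hybrid (2), and let $b$ be any best response to it. Put

$$\rho=E_b\delta_D(|X|),\qquad \pi=D-\rho,\qquad T=\sum_iE_b\delta_D(X_i).$$

Thus $\pi\in[0,D]$ is the expected shortfall below the hurdle.

Evaluating each single-project problem at $b_i$ gives $\sum_iU_i(g_i+\delta_D)\ge U(\ell)+\rho-T$. Since $\sum_iU_i(g_i)=U(G)$,

$$\sum_i\big[U_i(g_i)-U_i(g_i+\delta_D)\big]\le U(G)-U(\ell)+T-\rho. \tag{9}$$

The minimum of two numbers in $[0,D]$ is at least their product divided by $D$. Therefore

$$\ell(x)-\ell(x^{-i})\ge\min\{x_i,(D-|x^{-i}|)^+\}\ge\frac{\delta_D(x_i)\,(D-|x^{-i}|)^+}{D}.$$

Under $b$ the two factors on the right are independent, and the second has expectation at least $\pi$. Summing over $i$ and applying Lemma 1 gives

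$$\pi T\le Dd. \tag{10}$$

**Step 4. The additive bounds.** Suppose $\Phi(D)>D+d$. Choose the $g_i$ so that the left side of (9) exceeds $D+d$. Because $\ell\le G+D$, we have $U(G)-U(\ell)\le D$. So (9) gives $T+\pi>D+d$. If $\pi\ge d$, then

$$\pi T>\pi(D+d-\pi)=Dd+(\pi-d)(D-\pi)\ge Dd,$$

contradicting (10). Hence $\pi<d$, and $E_b\ell\ge\rho>D-d$. Together with $\mathrm{HYB}\ge d$, this proves $\mathrm{HYB}\ge D^*-d$.

Now suppose that some contract has income $m>D^*+3d$. Put $D=m-3d$. Then $D>D^*\ge2d$, so $\Phi(D)\le D+d$ and $m/D<5/2$. By (4) and (8),

$$m\le d+\Phi(D)+d\ln(m/D)\le D+2d+d\ln(5/2)<D+3d=m.$$

This contradiction proves $\mathrm{OPT}\le D^*+3d$.

**Step 5. The factor 3.5.** Write $H=\mathrm{HYB}\ge d$, and suppose that some contract has income $m>H$. Apply Step 3 with $D=m$ and arbitrary $g_i\in\mathcal G_m$.

For $H\le t\le m$, the contract $\ell_t(x)=G(x)+\delta_t(|x|)$ is a hybrid, and $t\,\partial_t^+\ell_t\le\ell_t$. So Lemma 2 applies with $k=H$. Since also $U(G)-U(\ell_H)\le H$,

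$$U(G)-U(\ell_m)\le H+H\ln(m/H).$$

For $z_i\in[0,1]$ we have $(1-\sum_iz_i)^+\le\prod_i(1-z_i)$. Apply this to $z_i=\delta_m(X_i)/m$ and take expectations under $b$. Independence gives $1-\rho/m\le e^{-T/m}$. As $\rho\le H<m$,

$$T-\rho\le-m\ln(1-\rho/m)-\rho\le-m\ln(1-H/m)-H,$$

where the last step uses that the middle expression increases in $\rho$.

Insert both bounds into (9) and take the supremum over the $g_i$. This gives

$$\Phi(m)\le H\ln(m/H)-m\ln(1-H/m).$$

By (4) and $d\le H$, the ratio $r=m/H$ satisfies

$$r-\ln r\le1+r\ln\frac r{r-1}.$$

For $r>1$, the left side is increasing and the right side is decreasing. At $r=3.5$ the left side exceeds 2.24 and the right side is below 2.18. Hence $r<3.5$. ∎

### 7.4 Proof of Proposition 4

The upper bound in Section 7.1 uses independence only through Lemma 1. Its other steps, including Lemma 2, remain valid with strategies in place of action profiles and with state-dependent contracts. It therefore suffices to prove Lemma 1 in each variant.

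(a) Best responses exist by backward induction. A deal-by-deal contract still separates the GP's problem, so $\mathrm{DBD}=d$.

Let $V_k(x)$ be the maximum of expected future surplus minus the LP's expected claim, given the returns $x$ of the first $k$ rounds. It is a maximum over continuation plans. By (1), it is nonincreasing and 1-Lipschitz in each coordinate.

Fix a best response and a project $i$ in round $k$. Condition on the past and on the actions of round $k$. Let $\bar X$ be the vector of returns of the first $k$ rounds, and define

$$g(y)=E\big[V_k(0,\bar X_{-i})-V_k(y,\bar X_{-i})\big].$$

This is a one-variable contract. By independence within the round, the action taken on project $i$ is almost surely a best response to $g$. Averaging over the conditioning gives

$$E\big[V_k(\bar X^{-i})-V_k(\bar X)\big]\le d_i .$$

The continuation plan used after $\bar X$ is almost surely optimal there, and it is also available after $\bar X^{-i}$. Hence

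$$V_k(\bar X^{-i})-V_k(\bar X)\ge E\big[\ell(X)-\ell(X^{-i})\mid\bar X\big].$$

Taking expectations proves Lemma 1.

(b) Let $\omega$ be the state. Repeat the proof of Lemma 1 with the state-dependent contract

$$g(y,\omega)=E_a[\ell(y,X_{-i},\omega)-\ell(0,X_{-i},\omega)\mid\omega].$$

Conditional independence makes $a_i$ a best response to $g$. ∎

### 7.5 Proof of Proposition 5

Let $\mathcal X_i$ be the finite set of returns of project $i$, enlarged to contain 0. Let $\mathcal X=\prod_i\mathcal X_i$, and fix a contract $\ell$. For marginals $P=(P_1,\dots,P_n)$, let $L(P)$ be the least value of $E\ell$ over joint distributions with these marginals. By linear programming duality,

$$L(P)=\max\Big\{\sum_iE_{P_i}h_i:\ \sum_ih_i(x_i)\le\ell(x)\text{ on }\mathcal X\Big\}.$$

Replace each $h_i$ in turn by the function

$$y\mapsto\min_{x_{-i}\in\mathcal X_{-i}}\Big[\ell(y,x_{-i})-\sum_{j\ne i}h_j(x_j)\Big],\qquad y\ge0.$$

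This preserves feasibility and does not lower $h_i$ on $\mathcal X_i$. By (1), the new $h_i$ is a constant plus a one-variable contract. Consequently

$$L(P)=\max_g\Big[\kappa(g)+\sum_iE_{P_i}g_i\Big],\qquad \kappa(g):=\min_{x\in\mathcal X}\Big[\ell(x)-\sum_ig_i(x_i)\Big].$$

Here $g$ ranges over the compact convex set of $n$-tuples of one-variable contracts. The function $\kappa$ is concave and continuous, and taking $x=0$ shows that $\kappa\le0$.

Let

$$\Psi(P,g)=\kappa(g)+\sum_i\big[E_{P_i}g_i-w_i(P_i)\big].$$

It is convex in $P$, and concave and continuous in $g$. The marginals $P^*$ of a best response minimize $\max_g\Psi(P,g)$, and the LP receives $L(P^*)$.

By the minimax theorem, there is a $g^*$ such that $(P^*,g^*)$ is a saddle point. Each $P_i^*$ is then a best response to $g_i^*$, and

$$L(P^*)=\kappa(g^*)+\sum_iE_{P_i^*}g_i^*\le\sum_id_i. \qquad∎$$

## 8 Appendix B: Robustness

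If either monotonicity or independence is dropped, the gain over deal-by-deal contracting is unbounded already for two projects.

### 8.1 Monotonicity

Fix $k>1$. Project 1 either returns zero at no cost or returns $k$ at cost $k$. Project 2 is the success-or-failure project of Section 7.1, with $\gamma_n$ replaced by $k$. Then $d_1=0$ and $d_2=1$, even if nonmonotone single-project contracts are allowed.

Pay the GP $x_2$ if $x_1\ge k$, and nothing otherwise. Her maximal payoff is zero. She attains it by completing project 1 and choosing $q=1$ in project 2, and the LP then receives $k$.

This contract satisfies limited liability, and the GP's claim is monotone. Only the monotonicity of the LP's claim fails, and only off the equilibrium path.

### 8.2 Independence

Fix an integer $K\ge1$ and let $R=4^K$. Each of two projects has actions $k\in\{0,\dots,K\}$. Action $k$ returns $R$ with probability $(2^k-1)/R$ and zero otherwise. It costs $2^k-1-k$, so its surplus is $k$. Under actions $(k_1,k_2)$, let both projects succeed together with probability $\min(k_1,k_2)/R$. This defines a joint distribution with nonnegative covariance.

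Consider a single-project contract with $g(R)=tR$. Action $k\ge1$ is at least as good for the GP as $k-1$ only if $t2^{k-1}\le1$. The income $t(2^k-1)$ is then below 2, so $\mathrm{DBD}\le4$.

The whole-portfolio contract $\ell(x)=(x_1+x_2-R)^+$ gives the LP $\min(k_1,k_2)$ and the GP a payoff of $\max(k_1,k_2)$. Thus $(K,K)$ is a best response, and the income is $K$.
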